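# A Coding Theorem for the Circuit Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Wyeth and Sturtivant proposed an algorithmic information theory in which a mixture of NAND circuits replaces Solomonoff's prior and minimum circuit size replaces Kolmogorov complexity. We prove a coding theorem for it. If a uniformly wired NAND circuit with $m$ inputs and any number of gates fits some data with probability $2^{-K}$, then a circuit with $\mathrm{poly}(m,K)$ gates fits the same data. The bound is unconditional, does not depend on the size of the random circuit, and extends to noisy labels. Consequently, all priors on circuit size that do not decay too quickly give polynomially equivalent code lengths. Prediction with a smallest circuit makes a number of mistakes polynomial in the code length under any prior on size. We also determine, up to a polynomial, the code length of every partial truth table at every circuit size.

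## 1 Introduction

Solomonoff induction adds up the weights of all explanations of the data, while Ockham's razor keeps only the shortest. Levin's coding theorem reconciles the two: a string with large total weight has a short explanation [LV08].

Wyeth and Sturtivant [WS23] rebuilt both notions from circuits. Their prior $\mu_\nu$ draws a size $g$ from a distribution $\nu$, draws a uniform circuit with $m$ inputs and $g$ NAND gates, and outputs its truth table. Their *index complexity* $I(x)$ is the size of a smallest circuit fitting $x$. They proposed the smallest circuit as an approximation to the mixture, and asked how strongly the mixture depends on $\nu$.

Their argument links probability to complexity through the bound $\mu_\nu(x)\le\sum_{g\ge I(x)}\nu(g)$. This is a coding theorem when $\nu$ already penalizes size exponentially. For $\nu(g)\propto(g+1)^{-2}$ it gives only $I(x)=O(1/\mu_\nu(x))$. For a prior concentrated on one large size $g$ it gives only $I(x)\le g$. It leaves open whether the many large circuits can collectively favor a string that no small circuit computes.

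We show that they cannot. There is an absolute constant $C$ such that, for every $\nu$ and every partial truth table $x$,
$$I(x)\le\Big(2+m+\lg\frac1{\mu_\nu(x)}\Big)^C .$$
This does not come from compressing typical circuits. For fixed $m$ and $g\to\infty$, we show that the truth table converges to independent coin flips with bias $(\sqrt5-1)/2$. The theorem says that whatever a large random circuit does with appreciable probability, a small circuit can also do.

Section 3 fixes the model. Section 4 separates a large random circuit into a small part and a part that can be replaced by coins. Section 5 proves the coding theorem and applies it to invariance and prediction. Routine estimates and a glossary are in the appendix.

## 2 Background

### 2.1 Coding theorems

Coding theorems for time-bounded Kolmogorov complexity are known under derandomization assumptions [AF09], and unconditionally for probabilistic variants [LOZ22]. In these results the decoding time grows with the running time of the sampler. Circuit size charges for time as well as description, so they give no bound independent of $g$.

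No general principle can remove this dependence. The lexicographically first truth table of maximum circuit size has a program of $O(\lg m)$ bits. A random program, given enough time, therefore prints it with probability $m^{-O(1)}$, although it needs $2^{\Omega(m)}$ gates. Our theorem is a property of random circuits that random programs lack.

Bounds of coding-theorem type also underlie work on simplicity bias in learning [DCL18, VCL19]. There the complexity is Kolmogorov's, or an empirical substitute for it.

### 2.2 Random formulas and random circuits

The closest earlier theorem is due to Lefmann and Savický [LS97], and was sharpened in [CFGG04]. Under the limiting distribution of large uniform AND/OR formulas, the negative log probability of a function equals its formula size up to a factor polynomial in $m$. We know of no earlier counterpart for circuits.

Savický [Sav90] and Brodsky and Pippenger [BP05] found limiting distributions for balanced random formulas. Mozeika, Li and Saad [MLS20] studied layered circuits of infinite width by methods of statistical physics. Gowers [Gow96] proved approximate $k$-wise independence for random reversible circuits. Our Theorem 1 is of the same kind. The random graph we use is a standard model of a random circuit [BF12, Jan23].

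We borrow several ideas.

- The golden ratio is the classical fixed point of NAND trees [Pea80, Val84].
- Exploring downward while hiding the endpoints of wires follows [Jan23].
- Lemma 3 uses a covariance identity of Chatterjee [Cha08], which we rederive.
- Keeping a few exceptional wires and resampling the others is inspired by presampling for random oracles [Unr07].
- The last steps use the minimax and majority argument of [Imp95] and the halving argument of [Lit88].

## 3 Definitions

Let $\mathbb B=\{0,1\}$, $[t]=\{1,\dots,t\}$, and $n=2^m$ with $m\ge1$. An *index* is an element of $\mathbb B^m$. A string $x\in\{0,1,*\}^n$ is a partial function on indices, and $\|x\|$ is its number of determined bits.

A circuit of size $g$ has nodes $1,\dots,M$, where $M=m+g$. The first $m$ nodes are the inputs. Each later node $v$ is a NAND gate with a left and a right *wire*. Each of these wires ends at a node of $[v-1]$, called a *parent* of $v$. An *output wire* ends at some node of $[M]$. We count a node among its own ancestors, and say that $v$ is *above* $t$ if $v>t$. A circuit *fits* $x$ if its output agrees with every determined bit, and $I(x)$ is the least size of such a circuit.

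In a *random circuit* all endpoints are independent and uniform. We thus count circuits with numbered gates, as generated by the construction in the appendix of [WS23]. Giving equal weight to isomorphism classes of graphs defines a different measure, which we do not treat.

Let $\mu_g(x)$ be the probability that a random circuit of size $g$ fits $x$, and let $\mu_\nu=\sum_g\nu(g)\mu_g$. The distribution $\nu$ may depend on $m$. Define the *code length*
$$K_\nu(x)=2+m+\lg\frac1{\mu_\nu(x)},$$
and define $K_g$ in the same way from $\mu_g$. The last term is the total log loss of the Bayesian predictor on the determined bits of $x$, in any order.

A *data distribution* $D$ is a distribution on $\mathbb B^m\times\mathbb B$. We also write $D$ for its marginal on indices. Put $\mathrm{acc}_D(f)=P_{(a,y)\sim D}(f(a)=y)$, and let $\mathrm{opt}_D(s)$ be the largest accuracy of a circuit with at most $s$ gates.

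Three constants recur:
$$p=\frac{\sqrt5-1}2=0.618\ldots,\qquad\beta=2p=1.236\ldots,\qquad\kappa=\frac\beta{\beta-1}=3+\sqrt5 .$$
Note that $1-p^2=p$. A *coin* is a bit of mean $p$, and $\gamma$ is its law.

We think of node $t$ as created at time $t$. Let $\mathcal F_t$ record the wiring of the nodes up to $t$. Let $p_t(a)$ be the fraction of nodes in $[t]$ with value 1 at the index $a$. Let $\Delta_t(a,b)$ be the set of nodes in $[t]$ whose values at $a$ and $b$ differ.

## 4 Structure of Large Random Circuits

In the lemmas of this section, $L$ is an integer larger than a suitable absolute constant, and
$$m\le L,\qquad T:=L^4\le M\le e^L .$$
Implied constants are absolute, and we do not optimize exponents.

If many nodes distinguish each pair of indices in a sample, then most later nodes look like independent coins on that sample. Sections 4.2 and 4.3 use this to remove almost all of the upper part of the circuit. But indices can remain nearly indistinguishable for a long time, with a probability too large for us to ignore. Section 4.4 shows that on groups of such indices, the lower part of the circuit is cheap to compute.

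### 4.1 Regular circuits

The first two lemmas are proved in the appendix.

**Lemma 1.** *Let $N_t$, for $s\le t\le M$, be an adapted integer process with increments in $\{0,1\}$. Condition on $\mathcal F_s$ and suppose $N_s\ge1$. Define $r_t$ and $G_t$ by*
$$P(N_{t+1}>N_t\mid\mathcal F_t)=\frac{r_tN_t}t,\qquad G_t=\exp\sum_{w=s}^{t-1}\frac{r_w}w .$$
*For $\alpha,\lambda>0$, each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\alpha\lambda}$.*

*(a) $N_t\ge N_sG_t\exp(-\alpha-(1+2\lambda)/N_s)$, provided $\lambda\le N_s/2$.*

*(b) $N_t\le e^\alpha(N_s+\lambda)G_t$.*

Call a circuit *regular* if it has the following properties.

- **(R1)** $|p_t(a)-p|\le t^{-1/3}$ for all $a$ and all $T\le t\le M$.
- **(R2)** Each node has at most $20L$ children, and each directed path has at most $20L$ nodes.
- **(R3)** For $m\le t<v$, the node $v$ has at most $5L(v/t)^2$ ancestors above $t$.
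- **(R4)** If $s\ge T$ and $|\Delta_s(a,b)|\ge L^2$, then $|\Delta_t(a,b)|\ge0.35\,t$ whenever $L^{20}s^\kappa\le t\le M$.

**Lemma 2.** *A random circuit is regular with probability at least $1-e^{-2L}$.*

The calculation behind (R4) will be used again. Fix $a\ne b$, and put $\delta_t=|\Delta_t(a,b)|/t$ and $\bar p=(p_t(a)+p_t(b))/2$. A fraction $\bar p-\delta_t/2$ of the nodes are 1 at both indices. So node $t+1$ distinguishes $a$ from $b$ with probability
$$p_t(a)^2+p_t(b)^2-2(\bar p-\delta_t/2)^2\ge\delta_t(2\bar p-\delta_t/2).$$
Under (R1), the process $N_t=|\Delta_t(a,b)|$ therefore satisfies
$$r_t\ge\beta-\delta_t/2-2t^{-1/3}\qquad(t\ge T).\tag{1}$$
A small set of distinguishing nodes at time $s$ thus grows like $(t/s)^\beta$, which reaches $t$ at $t=s^\kappa$.

### 4.2 Replacing nodes by coins

Call a pair of random bits *loose* if each has mean $p$ and both equal 1 with probability at most $0.45$. The coordinatewise NAND of two independent loose pairs is loose, because $1-p^2=p$ and $1-2p^2+0.45^2<0.45$.

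**Lemma 3.** *Consider a read-once NAND formula whose leaves all have depth at least $d$. Give the leaves independent random vectors in $\mathbb B^k$, in which every coordinate has mean $p$ and every two coordinates are loose. The coordinatewise output is within $k^2\,0.9^d$ of $\gamma^k$ in total variation.*

**Proof:** Subformulas inherit the hypotheses, so we may assume the formula is a complete tree of depth $d$. Let $Y$ be the list of leaf vectors, and let $Y'$ be an independent copy. Obtain $Y^{(e)}$ from $Y$ by taking entry $e$ from $Y'$. Obtain $Y^{[e]}$ by taking the first $e$ entries from $Y'$.

Let $f$ be output coordinate $i$, and let $\phi$ be any $[0,1]$-valued function of the earlier output coordinates. Telescoping, and then exchanging $Y_e$ with $Y'_e$, gives
$$\begin{aligned}\mathrm{Cov}(f,\phi)&=\sum_eE\big[f(Y)\big(\phi(Y^{[e-1]})-\phi(Y^{[e]})\big)\big]\\&=\tfrac12\sum_eE\big[\big(f(Y)-f(Y^{(e)})\big)\big(\phi(Y^{[e-1]})-\phi(Y^{[e]})\big)\big].\end{aligned}$$
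Consider the $d$ sibling subformulas along the path from $e$ to the root. The first factor vanishes unless they are all 1 at coordinate $i$ under $Y$. The second vanishes unless, for some $i'<i$, they are all 1 at coordinate $i'$ under $Y^{[e-1]}$.

For fixed $i'$, the pairs $(Y_w(i),Y^{[e-1]}_w(i'))$ are loose and are independent over the leaves $w$. So each sibling meets both conditions with probability at most $0.45$, independently of the others. Hence $|\mathrm{Cov}(f,\phi)|\le\frac12k\,2^d\,0.45^d$.

Replacing coordinate $i$ by an independent coin changes the law of the first $i$ coordinates by $2\sup_\phi\mathrm{Cov}(f,\phi)\le k\,0.9^d$ in total variation. Sum over $i$. ∎

A list $Z$ of indices is *mixed at time $t$* if $|p_t(a)-p|\le t^{-1/3}$ for each entry $a$, and $|\Delta_t(a,b)|\ge0.35\,t$ for every two entries. The *pattern* of a node is its vector of values on $Z$.

**Lemma 4.** *Let $d,R,k$ be positive integers with $L,R,k\le2^{d/100}$. Let $2^{60d}\le t\le M$ and $t'=\lceil t/64^d\rceil$. Condition on $\mathcal F_{t'}$, and let $Z$ be a list of $k$ indices mixed at time $t'$. Let $v_1,\dots,v_R$ be uniform in $[t]$, independent of each other and of $\mathcal F_t$. On an enlarged probability space there is a random set $Q\subseteq[R]$ with two properties.*

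*(i) For each $\ell\ge1$, the probability that $|Q|\ge\ell$ and (R3) holds for all $v\le t$ is at most $3\cdot2^{-d\ell/40}$.*

*(ii) Given $Q$ and the patterns of the $v_i$ with $i\in Q$, the joint law of the other patterns is pointwise at most $1+2^{1-d/10}$ times the law of independent coins.*

**Proof:** Grow $R$ trees in turn, starting tree $i$ with a wire that ends at $v_i$. Process each wire as follows.

- If it ends in $[t']$, it is a *leaf*, and its endpoint stays hidden.
- If it ends at a new node above $t'$, add that node to the current tree and process its two wires.
- If it ends at a node above $t'$ that was met before, it is a *collision*. This *spoils* the current tree and the tree containing that node.

Under (R3), at most $R(1+10L\cdot64^{2d})\le U:=2^{13d}$ wires are processed. If more are processed, set $Q=[R]$.

Each of the first $U$ wires is a collision with conditional probability at most $U/t'$. So they include $j$ or more collisions with probability at most $(U^2/t')^j\le2^{-28dj}$.

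Call a tree *shallow* if it has a leaf at depth less than $d$. If $u$ is uniform on $[w]$, then $E\,u^{-1/2}\le(2\sqrt w-1)/w\le2(w+1)^{-1/2}$. By Markov's inequality, a fixed sequence of $j$ left/right choices leads through new nodes to a leaf with probability at most $2^{j+1}(t'/t)^{1/2}$. Sum over the sequences with $j<d$, using $t'/t\le2\cdot64^{-d}$. This shows that a tree is shallow with probability at most $2^{-d}$, given the earlier trees. So $j$ or more trees are shallow with probability at most $(R2^{-d})^j$.

Now condition on an exploration with at most $U$ wires. The hidden endpoints are independent and uniform on $[t']$. A tree that is neither spoiled nor shallow is a read-once formula in its own leaves. No other $v_i$ depends on the endpoints of those leaves.

At a leaf, two given coordinates are both 1 with probability at most $p-0.175+t'^{-1/3}$. By changing each coordinate with probability at most $t'^{-1/3}$, we can make all means exactly $p$. Every pair is then loose, because $p-0.175<0.444$. By Lemma 3, the pattern of such a tree is within
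$$\eta=k^2\,0.9^d+Uk\,t'^{-1/3}$$
of $\gamma^k$. Since $0.9<2^{-0.15}$ and $t'\ge2^{54d}$, we have $R\eta\le2^{-d/10}$.

Independently for each such tree, couple its pattern maximally with $\gamma^k$. The probability that $j$ or more couplings fail is at most $(R\eta)^j$. Let $Q$ consist of the spoiled trees, the shallow trees, and the trees whose coupling fails.

If $|Q|\ge\ell$, then there are at least $\ell/4$ collisions, or at least $\ell/4$ shallow trees, or at least $\ell/4$ failed couplings. This proves (i). Given the exploration, $Q$, and the patterns in $Q$, the other patterns are independent, each with law at most $\gamma^k/(1-\eta)$. Since $(1-\eta)^{-R}\le1+2R\eta$, this proves (ii). ∎

This already identifies the limit of the circuit prior at large sizes.

**Theorem 1.** *Let $M=m+g$ exceed an absolute constant, and let $m,k\le M^{1/7000}$. The outputs of a random circuit of size $g$ on any $k$ distinct indices are within $M^{-1/7000}$ of $\gamma^k$ in total variation.*

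**Proof:** Put $L=\lfloor M^{1/7000}\rfloor$. Distinct indices differ on an input, so $|\Delta_T(a,b)|\ge1$. Under (R1), inequality (1) gives $r_t\ge1$ for as long as $|\Delta_t(a,b)|<L^2$. Apply Lemma 1(a) from time $T$ with $\lambda=1/2$ and $\alpha=7\ln L$. It shows that the probability that (R1) holds and $|\Delta_{L^{14}}(a,b)|<L^2$ is at most $L^{-7/2}$.

Take a union bound over pairs and use (R4). Except with probability $O(L^{-3/2})$, the list is mixed at all times from $L^{94}$ on. Now apply Lemma 4 to the output wire, with $t=M$, $R=\ell=1$ and $d=\lceil100\lg L\rceil$. The total variation distance is $O(L^{-3/2})$, which is at most $M^{-1/7000}$. ∎

### 4.3 Skeletons

A *skeleton* of a circuit consists of the output wire and a set of gates together with their wires. Each of these wires is of one of three kinds.

- An *internal* wire ends at a gate of the skeleton and carries the value that the skeleton computes there.
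- A *live* wire carries the value of its endpoint in the original circuit.
- A *cut* wire carries an independent coin.

The *score* of a skeleton on a sample of labelled indices is the expected fraction of labels it gets right. The *trivial* skeleton is just the output wire, kept live. Its score is the empirical accuracy of the circuit.

From now on set
$$h=\lceil121\lg L\rceil,\qquad\Omega=2^{60h},\qquad k=\Omega^2 .$$
Both $\Omega$ and $k$ are $L^{O(1)}$, and $\Omega\ge L^{7260}$.

**Lemma 5.** *Fix an integer $\tau\ge T$. Each circuit has a family of at most $e^\Omega$ skeletons, each with at most $\Omega^4$ gates and with all live wires ending in $[\tau\Omega^{18000}]$, such that the following holds. Let $Z$ be a sample of $k$ labelled indices, chosen using $\mathcal F_\tau$ and independent randomness. Except with probability $e^{-3L}$, if the circuit is regular and $Z$ is mixed at all times in $[\tau,M]$, then some skeleton in the family has score at least the empirical accuracy of the circuit minus $1/L$.*

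**Proof:** Put $t_j=\tau\Omega^j$ and $j_0=18000$. If $t_{j_0}>M$, the trivial skeleton suffices. Otherwise let $J\le L$ be the largest $j$ with $t_j\le M$. For $j=J,J-1,\dots,j_0$ define
$$S_{J+1}=L^2,\qquad\ell_j=\lceil7200\,S_{j+1}/j\rceil,\qquad S_j=S_{j+1}+\ell_j .$$
Then $S_j\le(1+7201/j)S_{j+1}$, so $S_{j_0}\le L^2J^{7201}\le L^{7203}$.

Start with the trivial skeleton. For $j=J,\dots,j_0$, perform two operations.

1. *Expand.* While a live wire ends above $t_j$, make it internal. If its endpoint is not yet in the skeleton, add that gate with both its wires live.
2. *Select.* Number the live wires in order of the gates they belong to, left before right. Keep fewer than $\ell_j$ of them live, and cut the rest.

Expansion does not change the score. Under (R3), an expansion adds at most $\Omega^3$ gates and leaves at most $\Omega^3$ live wires, because $S_{j_0}(1+10L\Omega^2)\le\Omega^3$. Discard any run that exceeds these bounds. The family consists of the results of the remaining runs.

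A selection is specified by a subset of $[\Omega^3]$ of size less than $\ell_j$. So there are at most $\Omega^{3(S_{j+1}-L^2)}$ histories of selections before step $j$, and at most $\Omega^{3S_{j_0}}\le e^\Omega$ complete histories.

Fix $j$ and a history before step $j$. For the output wire and each wire of a gate above $t_j$, reveal its endpoint if that is above $t_j$. Otherwise reveal only that it is not. This information determines the skeleton after expansion $j$, apart from the endpoints of its live wires. It is independent of $\mathcal F_{t_j}$ and $Z$. Given all of these, the live endpoints are independent and uniform on $[t_j]$.

We may therefore apply Lemma 4 with $t=t_j$ and $d=hj$ whenever $Z$ is mixed at $t'$. Its numerical hypotheses hold because $\Omega^3\le2^{hj/100}$. We may condition on $Z$ because $t'\ge\tau$.

Select the wires in $Q$. By (i), the probability that the circuit is regular and $|Q|\ge\ell_j$ is at most
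$$3\cdot2^{-hj\ell_j/40}\le3\,\Omega^{-3S_{j+1}}.$$
Next condition on $Q$ and its patterns. If the other patterns were independent coins, the score before cutting would be an average of $k$ independent $[0,1]$-valued variables. Its mean would be the score after cutting. By (ii) and Hoeffding's inequality, cutting lowers the score by more than $L^{-2}$ with probability at most $2\exp(-2k/L^4)$.

Summing over all steps and histories gives a failure probability of at most
$$L\big(3\,\Omega^{-3L^2}+2\exp(\Omega-2k/L^4)\big)\le e^{-3L}.$$
Outside this event, every history has a next selection that loses at most $L^{-2}$. There are at most $L$ steps, so the total loss is at most $1/L$. ∎

### 4.4 Cells

Let $z$ be an index, let $T\le s\le M$, and let $H\subseteq[s]$ with $|H|\le L^4$. We call
$$X(z,s,H)=\{a:\Delta_s(a,z)\subseteq H\}$$
a *cell of scale $s$*. On a cell, nodes remain cheap until about time $s^\kappa$. It is essential that this is the same exponent as in (R4).

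**Lemma 6.** *With probability at least $1-2e^{-2L}$, the circuit is regular and every cell of every scale $s$ has two properties.*

*(a) Membership in the cell has a circuit of size $O(L^5)$.*

*(b) For each $W\ge1$, every node $v\le Ws^\kappa$ agrees on the cell with a circuit of size at most $W^2L^{90}$.*

**Proof:** For (a), evaluate in order the inputs, the nodes of $H$, and the children of $H$ in $[s]$. When evaluating a gate, replace any parent outside $H$ by its value at $z$. Accept if every evaluated node outside $H$ takes its value at $z$.

On an index in the cell, all these evaluations are correct and we accept. For an index $a$ outside the cell, consider the first node of $\Delta_s(a,z)\setminus H$. It is an input or a child of $H$, and it is evaluated correctly, so we reject. The size bound follows from (R2).

For (b), fix $z,s,H$. We may assume $H\ne\emptyset$, since otherwise every node is constant on the cell. Mark the nodes of $H$ with $*$, and mark the other nodes of $[s]$ with their values at $z$. Mark a later gate 1 if some parent is marked 0, mark it 0 if both parents are marked 1, and mark it $*$ otherwise. A node marked 0 or 1 has that value throughout the cell, which contains $z$.

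Let $t^*=\min\{M,\max(s,\lfloor s^\kappa/L^{40}\rfloor)\}$. We first show that each node in $[t^*]$ has a circuit of size $2L^8$ on the cell. This is clear for nodes in $[s]$, so suppose $t^*>s$.

Let $\sigma_t$ and $o_t$ be the fractions of $[t]$ marked $*$ and 1. Then $o_t\le p_t(z)\le o_t+\sigma_t$. The number of stars grows with rate $r_t=2o_t+\sigma_t$. Apply Lemma 1(b) with $\lambda=L^6$ and $\alpha=1$. Except with probability $e^{-L^6}$, we have $t\sigma_t\le3L^6G_t$ for all $t$. If (R1) holds and $\sigma_w\le L^{-2}$ for $s\le w<t$, then $G_t\le2(t/s)^\beta$. For $t\le t^*$ this gives
$$\sigma_t\le6L^6(t/s^\kappa)^{\beta-1}\le6L^{6-40(\beta-1)}\le L^{-2}.$$
By induction,
$$\sigma_t\le L^{-2}\quad\text{and}\quad o_t\ge\tfrac12\qquad(s\le t\le t^*).\tag{2}$$

Now condition only on $\mathcal F_s$ and on a sequence of marks satisfying (2). The parent pairs of the later gates are then independent, each uniform among the pairs that produce the given mark. Call a starred gate a *fork* if both its parents are starred. A starred gate $t+1\in(s,t^*]$ is a fork with probability $\sigma_t/(2o_t+\sigma_t)\le L^{-2}$.

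From a starred node $v\in(s,t^*]$, search through starred parents above $s$, stopping after $L^8$ nodes. Suppose the search reaches this limit and (R2) holds. Then its tree has at least $L^7/20$ leaves, and hence at least $j=\lceil L^7/21\rceil$ forks. The probability of meeting so many forks is at most
$$\binom{L^8}jL^{-2j}\le(21e/L)^j\le e^{-L^6}.$$
If the search ends earlier, then $v$ is computed on the cell by the visited gates, the gates of $H$, and constants. This takes at most $2L^8$ gates. There are at most $e^{2L^5}$ choices of $(z,s,H,v)$, so a union bound proves the claim for all cells at once.

Finally, let $t^*<v\le Ws^\kappa$. Then $v/t^*\le2WL^{40}$. By (R3), $v$ has at most $20W^2L^{81}$ ancestors above $t^*$. Each of their parents in $[t^*]$ costs at most $2L^8$ gates, and (b) follows. ∎

It remains to show that a few cells cover almost all of the indices that have many close neighbors.

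**Lemma 7.** *Fix $D$, a number $\theta\in(0,1)$, and an integer $\Gamma\ge60L^2\theta^{-4}$. For each $s\in[T,M/\Gamma]$ there is a union $V(s)$ of at most $1/\theta$ cells of scale $s$, determined by $\mathcal F_{\Gamma s}$, with the following property. Except with probability $e^{-3L}$, if (R1) holds then for all these $s$,*
$$P_{a,b\sim D}\big(a\notin V(s)\text{ and }|\Delta_{\Gamma s}(a,b)|<L^2\big)\le2\theta ,$$
*where $a$ and $b$ are independent.*

**Proof:** The function $|\Delta_{\Gamma s}(a,b)|$ is a metric. Write $B(z,r)$ for its open balls. Call $(z,s)$ *bad* if every $H\subseteq[s]$ with $|H|\le L^4$ satisfies
$$D\big(B(z,2L^2)\setminus X(z,s,H)\big)>\theta^2 .$$

Fix $(z,s)$. Let $j=10L$, and draw $a_1,\dots,a_j$ from $D$, independently of each other and of the circuit. Let $N_t$ count the nodes of $[t]$ that are not constant on $\{z,a_1,\dots,a_j\}$.

Suppose $(z,s)$ is bad. Apply the definition successively to $H=\bigcup_{i'<i}\Delta_s(a_{i'},z)$. This set has size at most $2L^2j\le L^4$ while the earlier draws lie in the ball. With probability at least $\theta^{2j}$, every $a_i$ lies in the ball and enlarges $H$. In that case
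$$N_s\ge j\quad\text{and}\quad N_{\Gamma s}\le2L^2j.\tag{3}$$

Now fix the $a_i$ and let the circuit be random. A gate is nonconstant if one parent is nonconstant and the other is constantly 1. So $r_t\ge2(p_t(z)-N_t/t)$. Under (R1) and (3), this is at least 1 for $s\le t<\Gamma s$, and hence $G_{\Gamma s}\ge\Gamma$. Apply Lemma 1(a) with $\lambda=j/2$ and $e^\alpha=\Gamma/(20L^2)$. Its conclusion would give $N_{\Gamma s}\ge20e^{-2}L^2j$, contradicting (3). Therefore
$$P\big(\text{(R1) holds and }(z,s)\text{ is bad}\big)\le\theta^{-2j}(20L^2/\Gamma)^{j/2}\le3^{-5L}.$$
The sum over all $z$ and $s$ is at most $e^{-3L}$.

Call $a$ *heavy* if $D(B(a,L^2))\ge\theta$. Choose a maximal set of heavy centers whose balls of radius $L^2$ are disjoint. There are at most $1/\theta$ centers, and their balls of radius $2L^2$ cover all heavy indices. For each center $z$, take a cell $X(z,s,H)$ that leaves the least mass of $B(z,2L^2)$ uncovered. Make all these choices by a fixed rule, and let $V(s)$ be the union of the chosen cells.

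If no pair $(z,s)$ is bad, the heavy indices outside $V(s)$ have mass at most $\theta$. Pairs in which $a$ is not heavy contribute at most another $\theta$. ∎

## 5 Effectiveness of Small Circuits

### 5.1 Accuracy bounds

We first show that a random circuit of any size is exponentially unlikely to do noticeably better than the best small circuit. The labels may be noisy.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $m$, every $g$, every data distribution $D$ and every integer $L\ge\max(m,2)$, a random circuit $c$ of size $g$ satisfies*
$$P\big(\mathrm{acc}_D(c)>\mathrm{opt}_D(L^C)+1/L\big)\le e^{-L}.$$

**Proof:** We prove the statement for large $L$, with $4/L$ in place of $1/L$, in the two cases $\ln M\le L$ and $\ln M\ge14000L$. This suffices. Given $L$, let $L'$ be a large constant multiple of it, and use either the second case with $L'$ or the first with $14000L'$.

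*Case 1: $\ln M\le L$.* We may assume $M\ge T$, since otherwise $c$ itself is small. Take $\Omega$ and $k$ from section 4.3, and set
$$\theta=k^{-3},\qquad\Gamma=k^{13},\qquad s_i=T\Gamma^i,\qquad\tau_i=\lceil L^{20}s_{i+2}^\kappa\rceil .$$
Let $V_0=\mathbb B^m$. For $i\ge1$, let $V_i$ be the set $V(s_i)$ of Lemma 7 if $s_{i+1}\le M$, and let it be empty otherwise. The sets
$$A_i=(V_0\cap\dots\cap V_i)\setminus V_{i+1}\qquad(0\le i<L)$$
partition the indices, and $A_i$ is determined by $\mathcal F_{s_{i+2}}$.

Call a part *large* if $D(A_i)\ge L^{-2}$, and let $D_i$ be $D$ conditioned on it. For each large part with $s_{i+2}\le M$, draw a sample $Z_i$ of $k$ independent examples from $D_i$. This uses only $\mathcal F_{\tau_i}$ and independent randomness, so Lemma 5 applies with $\tau=\tau_i$. Let $\mathcal E$ be the union of its exceptional events. Then $P(\mathcal E)\le Le^{-3L}$.

Call $c$ *good* if it is regular and satisfies the conclusions of Lemmas 6 and 7. This has probability at least $1-3e^{-2L}$. For a fixed good $c$, the samples have both of the following properties with probability at least $1/2$.

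1. Each $Z_i$ is mixed at all times in $[\tau_i,M]$.
2. For the trivial skeleton and every skeleton in the family for $\tau_i$, the score on $Z_i$ is within $1/L$ of the expected accuracy under $D_i$.

For the first property, note that $A_i$ is disjoint from $V_{i+1}$. By Lemma 7, two entries of $Z_i$ have $|\Delta_{s_{i+2}}(a,b)|<L^2$ with probability at most $2\theta L^4$. The sum over all pairs and parts is at most $\theta k^2L^5\le1/4$. If no such pair occurs, (R1) and (R4) give the property. The families do not depend on the samples, so by Hoeffding's inequality the second property fails with probability at most $2L(e^\Omega+1)e^{-2k/L^2}\le1/4$.

Suppose $c$ is good, both properties hold, and $\mathcal E$ does not occur. Then each large part has a skeleton whose expected accuracy under $D_i$ is at least $\mathrm{acc}_{D_i}(c)-3/L$. For a part with $s_{i+2}>M$ we use the trivial skeleton. By averaging, we can replace the coins by constants without lowering the accuracy.

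The live wires of this skeleton end at nodes at most $Ws_i^\kappa$, where
$$W=2L^{20}\Gamma^{2\kappa}\Omega^{18000}=L^{O(1)}.$$
For $i=0$ there are only $L^{O(1)}$ such nodes, and we compute them all. For $i\ge1$, the part $A_i$ is covered by at most $k^3$ cells of scale $s_i$. By Lemma 6, we can find a cell containing the index and compute the live values on that cell with $L^{O(1)}$ gates. Lemma 6(a) also lets us decide which part contains the index.

Combining these circuits gives one of size $L^{O(1)}$. The parts that are not large have total mass at most $1/L$, so its accuracy is at least $\mathrm{acc}_D(c)-4/L$.

Thus, given any good $c$ for which no such circuit exists, $\mathcal E$ has probability at least $1/2$. The total failure probability is at most $3e^{-2L}+2Le^{-3L}\le e^{-L}$.

*Case 2: $\ln M\ge14000L$.* Call an index *light* if its mass is less than $L^{-13}$. A circuit of size $L^{O(1)}$ can output the best label on each of the other indices, and the best constant on the light ones. If the light indices have total mass less than $1/L$, no function beats this circuit by more than $1/L$.

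Otherwise let $D'$ be $D$ conditioned on a light index. Each index has mass at most $L^{-12}$ under $D'$. Define the *excess* of a function $f$ as
$$E_{(a,y)\sim D'}\big[\mathbf 1(f(a)=y)-\gamma(y)\big].$$
The best constant has nonnegative excess. So if $c$ beats our circuit by more than $4/L$, its excess is more than $4/L$. In that case, with probability at least $1/2$, a sample of $L^4$ examples from $D'$ has distinct indices and gives $c$ empirical excess more than $1/L$.

Now fix a sample with distinct indices. By Theorem 1 and Hoeffding's inequality, a random circuit has empirical excess more than $1/L$ with probability at most $e^{-2L}+e^{-2L^2}$. The failure probability is at most twice this, which is less than $e^{-L}$. ∎

### 5.2 The coding theorem

Below, $C$ denotes an absolute constant that may change from one use to the next.

**Theorem 3 (coding theorem).** *For every $m$, every distribution $\nu$ on sizes, and every $x\in\{0,1,*\}^n$,*
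$$I(x)\le K_\nu(x)^C .$$

**Proof:** We may assume that $\mu_\nu(x)>0$ and $\|x\|\ge1$. Some size $g$ has $\mu_g(x)\ge\mu_\nu(x)$. Put $L=\lceil K_\nu(x)\rceil+4$, so that $\mu_g(x)>e^{-L}$.

Let $D$ be any distribution on the determined positions, labelled according to $x$. A random circuit of size $g$ has accuracy 1 with probability greater than $e^{-L}$. Theorem 2 then forces $\mathrm{opt}_D(L^C)\ge3/4$.

By the minimax theorem, some distribution on circuits of size at most $L^C$ is correct with probability at least $3/4$ at every determined position. The majority of $8m+1$ independent draws errs at a given position with probability less than $2^{-m}$. So some such majority fits $x$, and it has $L^{O(1)}$ gates. ∎

For a bound in the other direction, let $g\ge I(x)$. The first $I(x)$ gates may form a smallest circuit for $x$, and the output wire may select its output. Hence
$$\mu_g(x)\ge(m+g)^{-1}(m+I(x))^{-2I(x)}.\tag{4}$$
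Together with Theorem 1, these bounds describe the prior at every size.

**Theorem 4.** *If $g<I(x)$, then $\mu_g(x)=0$. If $g\ge I(x)$, then $\Phi^{1/C}\le K_g(x)\le\Phi^C$, where*
$$\Phi=2+m+I(x)+\min\{\|x\|,\ \lg(m+g)\}.$$

**Proof:** The first statement is the definition of $I$. Write $K=K_g(x)$ and $N=\|x\|$, and let $C_1$ be a large constant.

For the lower bound, Theorem 3 controls $I(x)$, so it suffices to show $\min(N,\lg M)=O(K)$. Suppose $\lg M>C_1K$. Apply Theorem 1 to $j=\min(N,\lceil2K\rceil)$ determined positions. This gives
$$2^{2+m-K}=\mu_g(x)\le p^j+2^{-K}.$$
Thus $p^j>2^{-K}$. Since $p^2<1/2$, we get $j<2K$, and so $N<2K$.

For the upper bound, first suppose $\lg M\le C_1(2+m+N)$. Then $\lg M\le C_1\Phi$, and (4) suffices. Otherwise $N<\lg M$, and Theorem 1 applies to all $N$ determined positions. It gives $\mu_g(x)\ge(1-p)^N-M^{-1/7000}\ge3^{-N}/2$, so $K=O(\Phi)$. ∎

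### 5.3 Invariance and MIP performance

The minimum index complexity predictor (MIP) of [WS23] predicts with a smallest circuit that fits the bits seen so far. When the smallest circuits disagree, we let them vote, and break an even vote arbitrarily. Every wrong prediction counts as a mistake.

**Theorem 5.** *Let $\nu'$ be any distribution on sizes, and let $x\in\{0,1,*\}^n$.*

*(a) If $b\ge1$ and $\nu(g)\ge2^{-(g+2)^b}$ for all $g$, then $K_\nu(x)\le K_{\nu'}(x)^{Cb}$. In particular, any two priors satisfying such a bound have polynomially equivalent code lengths.*

*(b) The MIP makes at most $K_{\nu'}(x)^C$ mistakes on the determined bits of $x$, in whatever order they are presented.*

**Proof:** Write $I=I(x)$. Taking $g=I$ in (4) gives
$$K_\nu(x)\le2+m+(I+2)^b+(2I+1)\lg(m+I).$$
Theorem 3 applied to $\nu'$ now gives (a).

For (b), the least size of a consistent circuit never decreases, and it takes at most $I+1$ values. There are at most $(m+I)^{2I+1}$ circuits of each such size. Each mistake eliminates at least half of the current smallest circuits. So there are at most $(I+1)(1+(2I+1)\lg(m+I))$ mistakes. Apply Theorem 3 again. ∎

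Theorem 3 and (4) also characterize what circuit priors can learn. A sequence of Boolean functions has log loss $m^{O(1)}$ under some sequence of circuit priors if and only if it lies in $\mathsf{P/poly}$.

## 6 Conclusion

For random NAND circuits, large total weight implies a small individual explanation, whatever the prior on size. The freedom to choose $\nu$ therefore has limited effect. The geometric prior $\nu(g)=2^{-(g+1)}$ is within a polynomial of the best choice on every string simultaneously, and the MIP competes with all choices without using any of them. By Theorem 4, once the circuits are large enough to fit $x$, making them larger can reduce its code length by at most a polynomial.

## 7 Future Work

The exponent our proof gives is very large. It would be interesting to know whether $I(x)\le K_\nu(x)\cdot m^{O(1)}$, which would nearly match (4).

The proof uses two features of NAND: differences between indices spread, since $2p>1$, and a deep leaf rarely matters at two separated indices at once, since $2p^2<1$. Other gate sets need not have both features, and would need other arguments. The same is true of the uniform measure on unlabelled circuits, whose wires are not independent.

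## 8 Appendix

### 8.1 Proof of Lemma 1

We use the factorial martingales familiar from Pólya urns. Put $\psi_\pm(N)=\prod_{i=N_s}^{N-1}(1\pm\lambda/i)$. Then
$$E[\psi_\pm(N_{t+1})\mid\mathcal F_t]=\psi_\pm(N_t)(1\pm\lambda r_t/t).$$
So $\psi_+(N_t)G_t^{-\lambda}$ is a nonnegative supermartingale starting at 1. The same holds for $\psi_-(N_t)G_t^\lambda$ when $\lambda\le N_s/2$. By the maximal inequality, each stays below $e^{\alpha\lambda}$ with probability at least $1-e^{-\alpha\lambda}$.

For $0\le y\le1/2$ we have $\ln(1-y)\ge-y-y^2$. Hence
$$\ln\psi_-(N)\ge-\lambda\ln(N/N_s)-\lambda(1+2\lambda)/N_s,$$
which gives (a). Also $\ln(1+\lambda/i)\ge\lambda/(i+\lambda)\ge\lambda\ln\frac{i+\lambda+1}{i+\lambda}$. Hence $\psi_+(N)\ge\big(\frac{N+\lambda}{N_s+\lambda}\big)^\lambda$, which gives (b). ∎

### 8.2 Proof of Lemma 2

**(R1).** Fix $a$, write $p_t=p_t(a)$, and put $y_t=t(p_t-p)$. Node $t+1$ is 1 with probability $1-p_t^2$. Since $1-p=p^2$,
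$$y_{t+1}=\Big(1-\frac{p_t+p}t\Big)y_t+\xi_{t+1},$$
where $\xi_{t+1}$ has conditional mean zero and range of length 1. The coefficient of $y_t$ has absolute value at most 1. Hoeffding's lemma therefore gives $E\cosh(\lambda y_{t+1})\le e^{\lambda^2/8}E\cosh(\lambda y_t)$. Since $|y_m|\le m$, it follows that $P(|y_t|\ge m+u)\le2e^{-2u^2/t}$. For $t\ge T$ take $u=t^{2/3}/2\ge m$. Summing over $a$ and $t$ bounds the failure probability by $2\exp(2L-L^{4/3}/2)$.

**(R2).** The number $Y$ of gate wires ending at a given node is a sum of independent indicators with mean at most $3L$. So $Ee^Y\le e^{6L}$, and $P(Y>20L)\le e^{-14L}$.

Following a wire multiplies the square of the node number by at most $1/3$ in expectation. So a fixed sequence of $20L$ left/right choices from a fixed node can be completed with probability at most $M^23^{-20L}$. Union bounds give a total failure probability of at most $e^{-13L}+e^{3L}(2/3)^{20L}\le e^{-4L}$.

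**(R3).** Fix $v$. For $m\le u<v$, let $Y_u$ be one more than the number of ancestors of $v$ above $u$, so that $Y_{v-1}=2$. Reveal the ancestors in decreasing order. At most $Y_u$ wires of the ancestors above $u$ end in $[u]$, and each is uniform there. So $u$ is an ancestor with conditional probability at most $Y_u/u$. For $0\le\lambda\le1$ this gives
$$E[e^{\lambda Y_{u-1}}\mid\text{past}]\le\exp\big(\lambda Y_u(1+2/u)\big).$$
Since $(u-1)^2(1+2/u)\le u^2$, the expectation of $\exp((u/v)^2Y_u)$ does not increase as $u$ decreases. It is therefore at most $e^2$. Markov's inequality and a union bound over $v$ and $t$ bound the failure probability by $e^{2-3L}$.

**(R4).** For each $a\ne b$ and each $u\ge T$ with $|\Delta_u(a,b)|\ge L^2$, apply Lemma 1(a) from time $u$, with $\lambda=L^{3/2}$ and $\alpha=6L^{-1/2}$. The total failure probability is at most $e^{3L}e^{-6L}$. Suppose that none of these applications fails and that (R1) holds. The sum $\sum_{w\ge T}w^{-4/3}$ tends to 0 as $L$ grows. So (1) shows that, for all such $u$,
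$$\delta_t\ge0.99\,\delta_u\,(t/u)^{\beta-1-\epsilon/2}\quad\text{whenever }\delta_w\le\epsilon\text{ for all }u\le w<t.\tag{5}$$
Let $s$ be as in (R4), with $L^{20}s^\kappa\le M$. We use (5) three times.

First take $\epsilon=1/L$, $u=s$ and $t=\lceil s^\kappa\rceil$. Since $(\kappa-1)(\beta-1)=1$, inequality (5) would give $\delta_t\ge0.99L^2e^{-1/2}>1$. So some $u_1\in[s,s^\kappa]$ has $\delta_{u_1}>1/L$.

Next take $\epsilon=0.36$, $u=u_1$ and $t=L^{20}u_1$. The exponent exceeds $0.056$, so (5) would again give $\delta_t>1$. So some $u_2\in[s,L^{20}s^\kappa]$ has $\delta_{u_2}>0.36$.

Finally, for any $t\ge u_2$, let $u\le t$ be the last time with $\delta_u>0.36$. If $u<t$, then $\delta_{u+1}\ge0.359$. Applying (5) from $u+1$ with $\epsilon=0.36$ gives $\delta_t\ge0.99\cdot0.359>0.35$.

The four failure probabilities sum to less than $e^{-2L}$. ∎

### 8.3 Glossary of Terms

$m,\ g,\ M$ := the numbers of inputs, gates and nodes.

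$I(x)$ := the least size of a NAND circuit fitting $x$.

$\mu_g,\ \mu_\nu$ := the circuit prior at size $g$, and its mixture under $\nu$.

$K_\nu(x)$ := $2+m+\lg(1/\mu_\nu(x))$.

$\mathrm{opt}_D(s)$ := the best accuracy under $D$ of a circuit with at most $s$ gates.

$p,\ \beta,\ \kappa$ := $(\sqrt5-1)/2$, $\sqrt5-1$ and $3+\sqrt5$.

$\gamma$ := the law of a bit of mean $p$.

$\Delta_t(a,b)$ := the nodes in $[t]$ that distinguish $a$ from $b$.

$X(z,s,H)$ := the cell of indices $a$ with $\Delta_s(a,z)\subseteq H$.

$L,\ T$ := the parameter controlling sizes and failure probabilities, and $L^4$.
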